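# Linearizations that retain several structures at once: a canonical pencil in odd grade and an orbit criterion in even grade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving linearizations are usually built for one structure at a time. We study square complex matrix polynomials invariant under several transformations, each composed of a Möbius change of variable, a strict equivalence, and possibly transposition and conjugation.

In odd grade, one explicit block Kronecker pencil retains all such structures simultaneously, for regular and singular polynomials. Up to constant equivalence and transposition, it is the only holomorphic linearization formula that commutes with all these transformations. After a scaling, it is backward stable for all unitary structures at once.

In even grade, we consider a nonzero polynomial and a finite group of relations $P(w)=cP^\star(Aw)$, at least one of which involves transposition. A strong linearization retaining the group exists if and only if the group has an orbit of odd size on the Riemann sphere at whose points every partial multiplicity occurs an even number of times. In particular, some combinations of classical structures are never retained, whatever the eigenvalues are.

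## 1. Introduction

This paper concerns $n\times n$ complex matrix polynomials of grade $d\ge1$, written in either of the forms
$$P(\lambda)=\sum_{k=0}^dP_k\lambda^k,\qquad P(w)=\sum_{k=0}^dP_kx^ky^{d-k},\quad w=(x,y)^T .$$
The structures we consider are relations
$$P(w)=X\,P^\star(Aw)\,Y. \tag{1}$$
Here $A,X,Y$ are nonsingular, and $\star$ acts on the coefficients as the identity, the transpose $T$, the complex conjugate, or the conjugate transpose $*$. Taking $X=\pm I$, $Y=I$ and $\star\in\{T,*\}$ gives the classical cases:

- symmetric, Hermitian and their skew variants, for $A=I$;
- palindromic and anti-palindromic, for $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$;
- alternating, for $A=\operatorname{diag}(-1,1)$.

Reality, centrosymmetry and cyclic symmetry also have the form (1). Several relations often hold together. For instance, an undamped system $\lambda^2M+K$ is Hermitian and invariant under $\lambda\mapsto-\lambda$.

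Faßbender, Pérez and Shayanfar [1] describe the search for linearizations that keep any structure of $P$ as a fundamental problem. They treat the symmetric, Hermitian and skew cases with block Kronecker pencils [2], in odd degree and, when $P_d$ or $P_0$ is nonsingular, in even degree.

Two lines of work come closest to ours. In odd grade, Robol, Vandebril and Van Dooren [3] give a pencil for each classical structure. Dopico, Pérez and Van Dooren [4] treat any single involutory Möbius structure and analyze its structured backward error. They symmetrize the $(1,1)$ block with respect to the given structure, so that block depends on the structure. In even grade there are no structured companion forms for the classical structures [5]. Mackey, Mackey, Mehl and Mehrmann study which individual $T$-alternating, $T$-palindromic and skew-symmetric polynomials have structured linearizations [6, 7, 8], one class at a time.

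We say that a pencil *retains* a group of relations (1) if it satisfies corresponding relations that compose according to the same group law (Definition 2.2). We prove the following.

1. In odd grade, one companion form, the *polar pencil*, retains every such group, through matrices that do not depend on $P$. In any grade, the same holds for groups without transposition (Theorem 3.2).
2. Up to constant equivalence and transposition, polar pencils are the only holomorphic linearization formulas that commute with Möbius changes and strict equivalences (Theorem 4.1).
3. In even grade, for finite groups with scalar $X$ and $Y$, one condition on orbits decides whether a nonzero polynomial, regular or singular, has a strong linearization retaining the group (Theorem 5.1).
4. In odd grade, a small perturbation of the scaled polar pencil corresponds to a small perturbation of $P$, and this correspondence preserves all unitary structures (Theorem 6.2).

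Theorem 5.1 gives a common explanation for the nonsingularity conditions of [1] and for the obstructions at $0,\infty$ and $\pm1$ in [6, 7]. It also reveals an obstruction that does not depend on the spectrum.

Several tools are borrowed. Polarization is classical [9]. The local pairing in Lemma 5.3 is the one underlying the sign characteristic [10]. The two-step scheme in Section 6 comes from [2, 4].

Section 2 fixes notation. Sections 3 to 6 prove the four results in order, and Section 7 concludes.

## 2. Notation, definitions and auxiliary results

Let $\mathcal P_{n,d}$ be the space of $n\times n$ complex matrix polynomials of grade $d$. Eigenvalues are points of the Riemann sphere, and partial multiplicities are positive. By the Smith form, a square pencil of size at least $n$ is a *strong linearization* of $P$ exactly when it has the same finite and infinite elementary divisors and the same nullity as $P$ [5, Theorem 4.1].

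Put $\Lambda_k(w)=(x^k,x^{k-1}y,\dots,y^k)^T$. Let $L_k(w)$ be the $k\times(k+1)$ bidiagonal pencil with $-y$ on the diagonal and $x$ above it. Then
$$L_k(w)\Lambda_k(v)=\det[w,v]\,\Lambda_{k-1}(v).$$
Define a representation $S_k$ of $GL_2$ by $\Lambda_k(Aw)=S_k(A)\Lambda_k(w)$. The preceding identity gives
$$L_k(Aw)S_k(A)=\det A\;S_{k-1}(A)L_k(w). \tag{2}$$

**Theorem 2.1** ([2, Theorems 3.3 and 3.6]). *Let $K_1,K_2$ be pencils of sizes $\epsilon n\times(\epsilon+1)n$ and $\eta n\times(\eta+1)n$. Let $N_1,N_2$ have $n$ columns and grades $\epsilon,\eta$, with $K_iN_i=0$. Suppose that all four have full rank at every $w\neq0$. Then, for every pencil $M$,*
$$\begin{bmatrix}M&K_2^T\\K_1&0\end{bmatrix}$$
*is a strong linearization of $N_2^TMN_1$, taken with grade $\epsilon+\eta+1$. Its right and left minimal indices are those of $N_2^TMN_1$ increased by $\epsilon$ and $\eta$, respectively.*

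A *structure transformation* of $\mathcal P_{n,d}$ consists of a choice of $\star$ together with a map
$$(gP)(w)=XP^\star(Aw)Y .$$
These form a group $\mathcal G_{n,d}$. We call $g$

- *transposing* if $\star\in\{T,*\}$;
- *scalar* if $X$ and $Y$ are multiples of $I$;
- *unitary* if $A,X,Y$ can be chosen unitary.

The transformation determines $(A,X,Y)$ up to replacement by $(tA,\alpha X,\beta Y)$ with $t^d\alpha\beta=1$.

A second description is convenient for computing products. For $z=(u,v)\in\mathbb C^n\oplus\mathbb C^n$, write $P(w;z)=u^TP(w)v$. Each $g$ has a *representative* $(a,b)$ such that
$$(gP)(aw;bz)=P(w;z),$$
with the right side conjugated if $\star$ involves conjugation. The bijections $a$ and $b$ are antilinear in that case and linear otherwise. The map $b$ exchanges the two summands if $g$ is transposing and preserves them otherwise.

Representatives compose as the transformations do. With $\langle\alpha,\beta\rangle(u,v)=(\alpha u,\beta v)$, the representatives of the identity are
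$$(tI,\langle\alpha,\beta\rangle),\qquad t^d\alpha\beta=1. \tag{3}$$

The map $a$ induces a Möbius or anti-Möbius map $\mu_g$ of the sphere. It carries the eigenvalues of $P$, with their partial multiplicities, to those of $gP$. We call $(\star,\mu_g)$ the *type* of $g$.

**Definition 2.2.** Let $\Gamma\subset\mathcal G_{n,d}$ be a group fixing $P$. A pencil $L\in\mathcal P_{N,1}$ *retains* $\Gamma$ if there is a type-preserving homomorphism $\Gamma\to\mathcal G_{N,1}$ whose image fixes $L$.

**Remark 2.3.** The homomorphism is essential. Any strong linearization $L$ of a regular $P$ satisfying (1) is strictly equivalent to $L^\star(Aw)$, so without it the definition would be vacuous.

For one classical structure, the definition gives the usual notion. Suppose that $L(w)=XL^T(Aw)Y$, that $A^2=I$, and that this transformation is an involution. Then $XY^T=cI$ with $c=\pm1$, and $L'=Y^TL$ satisfies $L'(w)=cL'^{\,T}(Aw)$. The case $\star=*$ is similar, with $|c|=1$. As in [6, 7], both signs are allowed, so a $T$-even polynomial may be linearized by a $T$-odd pencil.

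## 3. Polar block Kronecker pencils

The *polar form* of $P$ is the unique symmetric multilinear map $P[w_1,\dots,w_d]$ with $P[w,\dots,w]=P(w)$.

**Definition 3.1.** Let $\epsilon,\eta\ge0$ satisfy $\epsilon+\eta+1=d$. Define the pencil $M_P$ by
$$(\Lambda_\eta(u)^T\otimes I_n)\,M_P(w)\,(\Lambda_\epsilon(v)\otimes I_n)=P[\underbrace{u,\dots,u}_{\eta},w,\underbrace{v,\dots,v}_{\epsilon}]. \tag{4}$$
Its blocks, for $0\le i\le\eta$ and $0\le j\le\epsilon$, are
$$(M_P)_{ij}(\lambda)=\binom\eta i\binom\epsilon j\left(\lambda\,\frac{P_{d-i-j}}{\binom d{i+j}}+\frac{P_{d-i-j-1}}{\binom d{i+j+1}}\right).$$
The *polar pencil* of $P$ is
$$\mathcal L^{\epsilon,\eta}_P=\begin{bmatrix}M_P&L_\eta^T\otimes I_n\\L_\epsilon\otimes I_n&0\end{bmatrix}.$$
For $d=2s+1$ we write $\mathcal L_P=\mathcal L_P^{s,s}$.

Setting $u=v=w$ in (4) and applying Theorem 2.1 shows that this pencil is a strong linearization of every $P$. Each block of its coefficients is a multiple of $I_n$ or of a single $P_k$, so it is a companion form in the sense of [1].

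For $g$ given by $(\star,A,X,Y)$, define $(\widehat gL)(w)=\widehat XL^\star(Aw)\widehat Y$, where
$$\begin{aligned}\widehat X&=\operatorname{diag}\big(S_\eta(A)^T\otimes X,\ (\det A)^{-1}S_{\epsilon-1}(A)^{-1}\otimes Y^{-1}\big),\\ \widehat Y&=\operatorname{diag}\big(S_\epsilon(A)\otimes Y,\ (\det A)^{-1}S_{\eta-1}(A)^{-T}\otimes X^{-1}\big).\end{aligned} \tag{5}$$
Blocks involving $S_{-1}$ are empty.

**Theorem 3.2.** *Let $g$ range over $\mathcal G_{n,d}$ if $\epsilon=\eta$, and over its non-transposing elements otherwise. Then $g\mapsto\widehat g$ is a type-preserving homomorphism into $\mathcal G_{nd,1}$, and*
$$\mathcal L^{\epsilon,\eta}_{gP}=\widehat g\,\mathcal L^{\epsilon,\eta}_P\qquad\text{for every }P\in\mathcal P_{n,d}. \tag{6}$$
*Thus in odd grade $\mathcal L_P$ retains every group fixing $P$. In any grade, $\mathcal L_P^{\epsilon,\eta}$ retains every such group that has no transposing element.*

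*Proof.* Replace $(A,X,Y)$ by $(tA,\alpha X,\beta Y)$ with $t^d\alpha\beta=1$. This multiplies $\widehat X$ by $t^\eta\alpha$ and $\widehat Y$ by $t^\epsilon\beta$. Since $t\cdot t^\eta\alpha\cdot t^\epsilon\beta=1$, the transformation $\widehat g$ is well defined.

Suppose first that $\star$ is the identity. The polar form of $gP$ is $XP[Aw_1,\dots,Aw_d]Y$, so (4) gives
$$M_{gP}(w)=(S_\eta(A)^T\otimes X)\,M_P(Aw)\,(S_\epsilon(A)\otimes Y). \tag{7}$$
This is the $(1,1)$ block of (6), and (2) gives the off-diagonal blocks. The product $gh$ of two such transformations has matrices $(A_hA_g,\,X_gX_h,\,Y_hY_g)$. Since each $S_k$ is a representation, (5) respects this product.

Conjugating $P$ conjugates its polar pencil, and conjugating $A,X,Y$ conjugates $\widehat X,\widehat Y$. If $\epsilon=\eta$, the symmetry of the polar form gives $\mathcal L_{P^T}=\mathcal L_P^T$. In that case, replacing $(X,Y)$ by $(Y^T,X^T)$ replaces $(\widehat X,\widehat Y)$ by $(\widehat Y^T,\widehat X^T)$. Hence both assertions extend to the remaining choices of $\star$. ∎

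**Example 3.3.** For $d=3$,
$$\mathcal L_P=\begin{bmatrix}\lambda P_3+\frac13P_2&\frac13(\lambda P_2+P_1)&-I\\ \frac13(\lambda P_2+P_1)&\frac13\lambda P_1+P_0&\lambda I\\-I&\lambda I&0\end{bmatrix}.$$
This pencil is real, symmetric or Hermitian whenever $P$ is. The other classical structures appear after a fixed row operation:

- If $P$ is skew-symmetric, negate the third block row.
- If $P$ is $T$-even, negate the first and third block rows.
- If $P$ is $T$-palindromic, exchange the first two block rows and negate the third.

In every odd grade, $A^2=I$, $X=cI=\pm I$ and $Y=I$ imply $\widehat X\widehat Y^T=cI$. So the sign in Remark 2.3 is preserved as well.

**Remark 3.4.** With conjugation omitted, Theorem 3.2 and its proof hold over any field in which all $\binom dk$ are nonzero.

## 4. Uniqueness of the polar pencils

The block Kronecker families of [1, 2] have many free parameters. Property (6) determines all of them, and it also forces the block Kronecker shape.

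A map $\mathcal F:\mathcal P_{n,d}\to\mathcal P_{nd,1}$ is a *linearization formula* if $\mathcal F(P)$ is a strong linearization of $P$ for every $P$. It *commutes with* $g$ if some $g'\in\mathcal G_{nd,1}$ of the same type satisfies $\mathcal F(gP)=g'\mathcal F(P)$ for all $P$.

**Theorem 4.1.** *Let $\mathcal F$ be a holomorphic linearization formula that commutes with all maps $P\mapsto XP(Aw)Y$. Then there are $\epsilon,\eta$ and constant nonsingular matrices $E_1,E_2$ such that either $E_1\mathcal F(P)E_2=\mathcal L_P^{\epsilon,\eta}$ for all $P$, or $E_1\mathcal F(P)E_2=\mathcal L_{P^T}^{\epsilon,\eta}$ for all $P$. If $\mathcal F$ also commutes with transposition, then $\epsilon=\eta$ and $d$ is odd.*

*Proof. Step 1: the linear term.* The pencil $\mathcal F(0)$ has nullity $n$ and no elementary divisors. By the Kronecker canonical form, we may assume that
$$\mathcal F(P)=\begin{bmatrix}M(P)&K_2^T+F_{12}(P)\\K_1+F_{21}(P)&F_{22}(P)\end{bmatrix},\qquad K_1=\bigoplus_{j=1}^nL_{\epsilon_j},\quad K_2=\bigoplus_{i=1}^nL_{\eta_i},$$
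where $M$ and the $F_{ij}$ vanish at $0$, and $\sum_j(\epsilon_j+\eta_j+1)=nd$.

Put $N_1=\bigoplus\Lambda_{\epsilon_j}$ and $N_2=\bigoplus\Lambda_{\eta_i}$. Let $\Phi(P)$ be the part of $N_2^TM(P)N_1$ that is linear in $P$. It lies in the space $\mathcal W$ of matrices whose $(i,j)$ entry is a form of degree $\eta_i+\epsilon_j+1$. This space has dimension $n^2(d+1)=\dim\mathcal P_{n,d}$.

For regular $P$ we have $\det\mathcal F(P)=c(P)\det P$, with $c$ holomorphic and nowhere zero. Singular polynomials satisfy $\det P_0=\det P_d=0$, so they form a set of codimension at least two. Hence $c$ and $1/c$ extend holomorphically, and $c(0)\ne0$. Comparing the coefficients of $t^n$ in $\det\mathcal F(tP)(w)$ gives
$$\det\Phi(P)(w)=\kappa(w)\det P(w)\qquad(w\neq0), \tag{8}$$
where $\kappa(w)\neq0$ does not depend on $P$.

*Step 2: the minimal indices.* Each $g'$ fixes $\mathcal F(0)$. The right and left null vectors of the matrices $\mathcal F(0)(w)$ span the first block coordinates. The matrices of $g'$ therefore have the form
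$$X'=\begin{bmatrix}X_1&0\\ *&X_2\end{bmatrix},\qquad Y'=\begin{bmatrix}Y_1&*\\0&Y_2\end{bmatrix},$$
and $M(gP)(w)=X_1M(P)(Aw)Y_1$.

Since $Y'$ maps null vectors to null vectors, $Y_1N_1(w)=N_1(Aw)Y_0(w)$. The $(j,j')$ entry of $Y_0$ is a form of degree $\epsilon_{j'}-\epsilon_j$, and is zero if this number is negative. The same argument on the left gives
$$\Phi(gP)(w)=X_0(w)\,\Phi(P)(Aw)\,Y_0(w).$$

The space $\mathcal P_{n,d}$ is irreducible under $GL_2\times GL_n\times GL_n$, and $\Phi\ne0$ by (8). Thus $\Phi$ is injective, hence bijective. The matrices in $\mathcal W$ supported where both $\eta_i$ and $\epsilon_j$ are maximal form a nonzero invariant subspace, which must be all of $\mathcal W$.

So all $\epsilon_j$ equal some $\epsilon$, and all $\eta_i$ equal some $\eta$. After a permutation, $K_1=L_\epsilon\otimes I_n$ and $K_2=L_\eta\otimes I_n$. The matrices $X_0,Y_0$ are now constant, with $X_1=S_\eta(A)^T\otimes X_0$ and $Y_1=S_\epsilon(A)\otimes Y_0$.

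*Step 3: the $(1,1)$ block.* We have $Q(w)=0$ if and only if $\det(P+Q)(w)=\det P(w)$ for all $P$. By (8) and the bijectivity of $\Phi$, this is equivalent to $\Phi(Q)(w)=0$. Hence $\Phi(P)(w)=\phi_w(P(w))$ for a linear map $\phi_w$ of matrices. This map is holomorphic on the Riemann sphere, and therefore constant.

By (8), $\phi$ preserves determinants up to a nonzero factor. Frobenius's theorem [11] says that such a map is $B\mapsto XBY$ or $B\mapsto XB^TY$, with $X,Y$ nonsingular. Replacing $\mathcal F$ by $\mathcal F\circ\phi^{-1}$ and using (6), we may assume that $\Phi$ is the identity.

Now $(X_0,Y_0)=(cX,c^{-1}Y)$ for a scalar $c$, so $M$ satisfies (7). In particular $M(tP)=tM(P)$, and so $M$ is linear.

Apply (7) to $P=x^dB$ and $A=\operatorname{diag}(t,1)$. Comparing powers of $t$ shows that only the coefficient of $x$ in the top left block of $M(P)$ can be nonzero. That coefficient equals $B$, because $\Phi(P)=P$. Thus $M(P)=M_P$ for $P=x^dB$. By (7), the same holds for $P=\ell^dB$, where $\ell$ is any linear form. These polynomials span $\mathcal P_{n,d}$, so $M(P)=M_P$ for all $P$.

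*Step 4: the other blocks.* For $gP=2P$, we can normalize $g'$ so that
$$X'=\begin{bmatrix}2I&0\\D&I\end{bmatrix},\qquad Y'=\begin{bmatrix}I&C\\0&\frac12I\end{bmatrix},\qquad 2K_1C+DK_2^T=0 .$$
Multiply $\mathcal F$ by $\left[\begin{smallmatrix}I&0\\-D&I\end{smallmatrix}\right]$ on the left and by $\left[\begin{smallmatrix}I&-2C\\0&I\end{smallmatrix}\right]$ on the right. This leaves $\mathcal F(0)$ and $M$ unchanged and makes $X',Y'$ block diagonal. Consequently
$$F_{12}(P)=F_{12}(P/2),\qquad F_{21}(P)=F_{21}(P/2),\qquad F_{22}(P)=\tfrac12F_{22}(P/2).$$
Iterating and using continuity at $0$ shows that all three vanish.

Finally, if $\mathcal F$ commutes with transposition, then $\mathcal F(0)$ is strictly equivalent to its transpose. Hence $\epsilon=\eta$. ∎

## 5. Structure-preserving linearizations of even-grade matrix polynomials

Theorem 3.2 leaves the case of even grade with a transposing symmetry. Here we ask which individual polynomials have a suitable linearization.

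**Theorem 5.1.** *Let $P\ne0$ be a regular or singular $n\times n$ polynomial of even grade $d\ge2$. Let $\Gamma$ be a finite group of scalar structure transformations that fixes $P$ and contains a transposing element. The following are equivalent.*

*(a) Some strong linearization of $P$ retains $\Gamma$.*

*(b) The group $\Gamma$ has an orbit $O$ of odd size on the Riemann sphere such that, at each point of $O$, every partial multiplicity of $P$ occurs an even number of times.*

An odd orbit containing no eigenvalue satisfies (b).

Because $P\neq0$, each element of $\Gamma$ is determined by its type. In particular, finiteness is automatic when $P$ has at least three distinct eigenvalues. After a change of variable, the finite group $\Gamma$ acts on the sphere by isometries, and we assume this from now on.

### 5.1. The two obstructions

Fix a Sylow $2$-subgroup $\Gamma_2$ of $\Gamma$. It contains a transposing element $\tau$, because the non-transposing elements form a subgroup of index two in $\Gamma$.

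**Lemma 5.2.** *If $\Gamma_2$ has no common fixed point on the sphere, there is no type-preserving homomorphism $\Gamma_2\to\mathcal G_{N,1}$ for any $N\geq1$.*

*Proof.* Suppose there is one, and take all representatives in $\mathcal G_{N,1}$. By the classification of finite subgroups of $O(3)$ [12, Chapter 2], a $2$-group with no fixed point on the sphere is of one of two kinds.

- It contains a rotary reflection without fixed points whose only conjugates are itself and its inverse. This is the antipodal map, or a generator of $S_{2m}$ inside $S_{2m}$ or $D_{md}$, in Schoenflies notation.
- It is a dihedral group of rotations of order at least four.

*First case.* Let $h\in\Gamma_2$ induce the rotary reflection. In suitable coordinates $\mu_h(\lambda)=\zeta/\bar\lambda$, where $\zeta$ and $h$ have the same even order $2m$. Choose a representative $(a,b)$ with $a(x,y)=(\zeta\bar y,\bar x)$. Then $a^{2m}=-I$, so (3) gives
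$$b^{2m}=\langle\alpha,\beta\rangle,\qquad\alpha\beta=-1.$$
This map commutes with the antilinear map $b$. If $h$ is transposing, it follows that $\beta=\bar\alpha$, which is impossible.

If $h$ is not transposing, then $\alpha$ and $\beta$ are real, with opposite signs. Another representative multiplies them by positive numbers, so their signs depend only on $h$. The signs for $h^{-1}$ are the same, whereas conjugation by $\tau$ exchanges them. This contradicts $\tau h\tau^{-1}=h^{\pm1}$.

*Second case.* There are commuting involutions $g,h\in\Gamma_2$ that induce distinct half-turns, with $h$ transposing and $g$ not. This is clear if a transposing element acts trivially on the sphere. Otherwise $\Gamma_2$ is itself dihedral. It is then generated by involutions, so some involution $h$ is transposing. We take for $g$ the non-transposing involution of a Klein four-group containing $h$.

The matrices $a_g,a_h$ anticommute. Hence (3) gives
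$$b_hb_gb_h^{-1}=\langle\alpha,\beta\rangle b_g,\qquad\alpha\beta=-1.$$
Conjugating once more gives $b_h^2b_gb_h^{-2}=\langle\beta,\alpha\rangle\langle\alpha,\beta\rangle b_g=-b_g$. But $b_h^2$ is scalar on each summand, so it commutes with $b_g$. This is a contradiction. ∎

**Lemma 5.3.** *Suppose that the common fixed points of $\Gamma_2$ are exactly $0$ and $\infty$. Let $Q\in\mathcal P_{N,d'}$ be fixed by the image of a type-preserving homomorphism $\Gamma_2\to\mathcal G_{N,d'}$. If the partial multiplicity $k_0$ occurs an odd number of times at $0$, and $k_\infty$ an odd number of times at $\infty$, then*
$$k_0+k_\infty\equiv d'\pmod2 .$$

*Proof.* Every element acts as $\lambda\mapsto\zeta\lambda$ or $\lambda\mapsto\zeta\bar\lambda$. The rotations form a nontrivial group, since otherwise a whole circle would be fixed. Choose $\rho\in\Gamma_2$ inducing a generator $\lambda\mapsto\zeta\lambda$ of this group. Both $\rho$ and $\zeta$ have the same even order $2m$. In $\mathcal G_{N,d'}$, choose a representative $(a,b)$ of $\rho$ with $a=\operatorname{diag}(\zeta,1)$. By (3),
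$$b^{2m}=\langle\alpha,\alpha^{-1}\rangle .$$

At $\lambda=0$, let $V_k$ consist of the values $v(0)$ of vector polynomials with $Q(\lambda)v(\lambda)=O(\lambda^k)$. Define $U_k$ in the same way from $Q^T$. For such $u$ and $v$, the coefficient of $\lambda^k$ in $u(\lambda)^TQ(\lambda)v(\lambda)$ depends only on $u(0)$ and $v(0)$. By the Smith form, it defines a perfect pairing $B$ between $U_k/U_{k+1}$ and $V_k/V_{k+1}$. The dimension $r$ of these spaces is the number of partial multiplicities equal to $k$. The same construction applies at $\infty$, using $Q(1,y)$.

Take $k=k_0$ at $0$ and $k=k_\infty$ at $\infty$, so that $r$ is odd at both points. Representatives of elements of $\Gamma_2$ act on the sum of the two quotients. The identity $Q(aw;bz)=Q(w;z)$ gives
$$B(bz)=\zeta^{-j}B(z),\qquad j=k_0\ \text{ at }0,\qquad j=d'-k_\infty\ \text{ at }\infty .$$
In dual bases, the two nonzero $r\times r$ blocks $X,Y$ induced by $b$ therefore satisfy $\det X\det Y=\zeta^{-jr}$. Since $\zeta^m=-1$ and $r$ is odd,
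$$(\det X\det Y)^m=(-1)^j. \tag{9}$$
It suffices to show that the left side is the same at both points.

Suppose that $\rho$ is transposing. Since $b^{2m}$ commutes with $b$, we have $\alpha=\pm1$. Also $(XY)^m=\alpha I$. Thus the left side of (9) is $\alpha^r=\alpha$ at both points.

Suppose that $\rho$ is not transposing. Rescale $b$ so that $b^{2m}=I$. We have $\tau\rho\tau^{-1}=\rho^{\pm1}$ and $a_\tau aa_\tau^{-1}=a^{\pm1}$, with the minus sign when $\tau$ involves conjugation. Thus
$$b_\tau bb_\tau^{-1}=\langle c,c^{-1}\rangle b^{\pm1}$$
for a scalar $c$, and taking $2m$-th powers gives $c^{2m}=1$. Now take determinants on $U_k/U_{k+1}$. As $\det X$ and $\det Y$ are $2m$-th roots of unity, we obtain $\det Y=c^{\pm r}\det X$. The left side of (9) is then $c^{\pm rm}=c^m$ at both points. ∎

*Proof that (a) implies (b).* Let $L$ be a strong linearization retaining $\Gamma$. By Lemma 5.2, $\Gamma_2$ has fixed points. Each of them has an odd $\Gamma$-orbit.

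If (b) fails, each fixed point is an eigenvalue at which some partial multiplicity occurs an odd number of times. The fixed set is then finite, so it is an antipodal pair, which we move to $\{0,\infty\}$. Lemma 5.3 applied to $P$ says that $k_0+k_\infty$ is even. Applied to $L$, it says that the same number is odd. ∎

### 5.2. Construction of the linearization

We pass to odd grade, apply Theorem 3.2, and remove the unwanted eigenvalues with the following lemma.

**Lemma 5.4.** *Let $L$ be a square pencil and $\Sigma$ a subset of the sphere. There are subquotients of its row and column spaces on which $L$ induces a regular pencil $L_\Sigma$, whose elementary divisors are those of $L$ in $\Sigma$. Every representative of a transformation that fixes $L$ and preserves $\Sigma$ acts on these subquotients and fixes $L_\Sigma$.*

*Proof.* Let $V_\emptyset$ be spanned by the coefficients of the polynomial right null vectors of $L$. Let $V_\Sigma$ be spanned by $V_\emptyset$ and all Jordan chains at points of $\Sigma$. Here a Jordan chain consists of the first $k$ Taylor coefficients of a vector $v$ for which $Lv$ vanishes to order at least $k$. Define $U_\emptyset$ and $U_\Sigma$ from $L^T$.

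These spaces do not depend on bases or local parameters. The representatives in question therefore preserve $U_\emptyset\oplus V_\emptyset$ and $U_\Sigma\oplus V_\Sigma$.

In the Kronecker canonical form, $V_\emptyset$ corresponds to the columns of the blocks $L_k$, and $U_\emptyset$ to the rows of the blocks $L_k^T$. The spaces $V_\Sigma$ and $U_\Sigma$ add the Jordan blocks at points of $\Sigma$. Hence $u^TL(w)v$ descends to $(U_\Sigma/U_\emptyset)\times(V_\Sigma/V_\emptyset)$, where it is the direct sum of those Jordan blocks. ∎

*Proof that (b) implies (a).* Let $e=|O|$, and let $f$ be a scalar form of degree $e$ with zero set $O$. Call a nonzero scalar form $q$ *semi-invariant* if its zeros, with multiplicities, are $\Gamma$-invariant. Then $q^\star(Aw)$ is a multiple of $q(w)$ for each element of $\Gamma$.

There are semi-invariants of every sufficiently large degree with no zero on $O$. To see this, note that the antipodal image of $O$ is an orbit of size $e$. It differs from $O$ because $e$ is odd, which settles the case $e=1$.

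If $e\ge3$, the rotations induced by $\Gamma$ form a group of order at least three. It contains no Klein four-group, since such a group has only even orbits. It is therefore cyclic or dihedral, with a distinguished axis. The two poles of this axis form a $\Gamma$-invariant set disjoint from $O$. Since $\gcd(2,e)=1$, the claim follows.

Let $k_1,k_1,\dots,k_r,k_r$ be the partial multiplicities on $O$, and let $\nu$ be the nullity of $P$. Choose a large odd integer $p$, and put $d'=d+pe$. Then $d'$ is odd, $d'\ge n$, and there are semi-invariants $f_j$ of degree $d'$ vanishing to order exactly $k_j$ on $O$. Define
$$\widetilde P=f^pP\ \oplus\ \bigoplus_{j=1}^r\begin{bmatrix}0&f_j\\f_j&0\end{bmatrix}\ \oplus\ 0_{\nu\times\nu}.$$

For each $g\in\Gamma$, there is exactly one transformation $\widetilde g$ of the same type that fixes $\widetilde P$ and has the form
$$Q\mapsto c\,ZQ^\star(Aw)Z,\qquad Z=I_n\oplus\bigoplus_{j=1}^r\operatorname{diag}(1,\psi_j)\oplus I_\nu .$$
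Indeed, the first summand determines $c$, and then $f_j$ determines $\psi_j$. Products of these transformations have the same form. By uniqueness, $g\mapsto\widetilde g$ is a homomorphism.

By Theorem 3.2, $\Gamma$ now acts on the polar pencil of $\widetilde P$. After a permutation, this pencil is the direct sum of the polar pencils of the summands, and the matrices (5) respect that decomposition. Apply Lemma 5.4 to the summands separately:

- for $f^pP$, take $\Sigma$ to be the complement of $O$;
- for each block involving $f_j$, take $\Sigma=O$;
- leave the pencil of $0_{\nu\times\nu}$ unchanged.

Let $L$ be the resulting direct sum. Products of representatives agree up to the scalars (3), and the same scalars act on every subquotient. So $L$ retains $\Gamma$.

By construction, $L$ has the elementary divisors and the nullity of $P$. Its size is $nd$ if $\nu=0$, and at least $d'\geq n$ otherwise. Hence it is a strong linearization of $P$. ∎

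**Example 5.5.** For a single symmetric or Hermitian structure there are infinitely many orbits of size one, so (b) always holds. The hypotheses of [1] say that $\{\infty\}$ or $\{0\}$ is such an orbit free of eigenvalues. For a $T$-alternating structure the odd orbits are $\{0\}$ and $\{\infty\}$. For a $T$-palindromic structure they are $\{1\}$ and $\{-1\}$. These are the exceptional points of [6, 7].

**Example 5.6.** Let $A_0,C$ be symmetric and $B$ skew-symmetric, not all zero. Then
$$P(\lambda)=\lambda^4A_0+\lambda^3B+\lambda^2C-\lambda B+A_0$$
is both $T$-even and $T$-palindromic. Generically, each structure alone can be retained. However, the group of maps $\lambda\mapsto\pm\lambda^{\pm1}$ has only even orbits. So no strong linearization retains the group generated by both structures, for any choice of the coefficients.

**Example 5.7.** Let $P=\lambda^2M+K$ be regular, with $M$ and $K$ Hermitian positive semidefinite. Let $\Gamma$ be generated by the Hermitian structure and $\lambda\mapsto-\lambda$. The odd orbits are $\{0\}$ and $\{\infty\}$. Simultaneous diagonalization shows that all partial multiplicities at these points equal $2$, and that there are $\dim\ker K$ and $\dim\ker M$ of them, respectively. Thus $\Gamma$ can be retained exactly when at least one of these two dimensions is even.

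## 6. Recovery procedures and structured backward errors

Let $d=2s+1\ge3$. Since $\mathcal L_P$ is a block Kronecker pencil, the recovery rules of [1, Section 7] apply to it. Block $s+1$ gives the eigenvectors for finite eigenvalues and the minimal bases. The first block gives the eigenvectors at infinity, and the minimal indices are shifted by $s$.

For the error analysis we need a norm invariant under all unitary structure transformations. For a matrix polynomial $G$ of grade $k$, we use the Bombieri–Weyl norm
$$\|G\|^2=\sum_j\binom kj^{-1}\|G_j\|_F^2 .$$
This is the Euclidean norm of the symmetric tensor that represents the polar form of $G$. For pencils it is the usual Frobenius norm. It satisfies $\|GH\|\le\|G\|\|H\|$, and $\|G(w)\|_2\le\|G\|$ for unit $w$.

Put $W_k=\operatorname{diag}\big(\binom ki^{1/2}\big)_{i=0}^k$. The congruence by $\operatorname{diag}(W_s^{-1},\sqrt s\,W_{s-1})\otimes I_n$ turns $\mathcal L_P$ into
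$$\mathcal L_P^\circ=\begin{bmatrix}M^\circ&K^T\\K&0\end{bmatrix},\qquad K=\sqrt s\,W_{s-1}L_sW_s^{-1}\otimes I_n .$$
The dual basis becomes $\Lambda=W_s\Lambda_s\otimes I_n$.

Identify $\mathbb C^{s+1}$ isometrically with the symmetric tensors $\mathrm{Sym}^s\subset(\mathbb C^2)^{\otimes s}$ by $W_s\Lambda_s(v)\leftrightarrow v^{\otimes s}$. Then $\|M^\circ\|=\|P\|$. Also $\|G\Lambda\|\le\|G\|$, because symmetrization is an orthogonal projection. In this section, $\widehat g$ denotes (5) in the scaled coordinates. It is unitary whenever $g$ is.

**Lemma 6.1.** *For unit $w$, the smallest singular value of $K(w)$ is $1$. Define*
$$\mathcal T(C,D)=KC+DK^T,\qquad\mathcal C(N)=KN,$$
*where $C$ and $D^T$ are constant of size $(s+1)n\times sn$, and $N$ has grade $s$ and size $(s+1)n\times n$. Both operators are surjective, and their pseudoinverses satisfy $\|\mathcal T^\dagger\|\le1$ and $\|\mathcal C^\dagger\|\le\frac12\sqrt{d+1}$.*

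*Proof.* It suffices to take $n=1$. Let $a_j$ act on $\mathrm{Sym}^k$ as $\sqrt k$ times contraction with the $j$-th basis vector. These are the usual annihilation operators, with $[a_i,a_j^*]=\delta_{ij}$, and $K(w)=xa_2-ya_1$. At $w=(1,0)^T$, the singular values of $K(w)$ are $1,\sqrt2,\dots,\sqrt s$. By (2), they are the same at every unit $w$.

Identify the target of $\mathcal T$ isometrically with $\mathrm{Sym}^{s-1}\otimes\mathbb C^2\otimes\mathrm{Sym}^{s-1}$, sending the pencil $xZ_2-yZ_1$ to the tensor with middle components $Z_1,Z_2$. Then $\mathcal T(C,D)=\sqrt s\,(C+D)$, where $C$ is symmetric in the first $s$ positions and $D$ in the last $s$. Hence $\mathcal T\mathcal T^*$ is $s$ times the sum of the two corresponding orthogonal projections, that is,
$$\mathcal T\mathcal T^*=2I+\sum_{i\ne s}(i\ s),$$
where $(i\ s)$ exchanges two tensor positions. The sum is a Jucys–Murphy element. Its eigenvalues are contents (column index minus row index) of boxes of Young diagrams [13]. Only diagrams with at most two rows occur in tensor powers of $\mathbb C^2$, so these eigenvalues are at least $-1$. Thus $\mathcal T\mathcal T^*\ge I$.

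On forms of degree $s$, multiplication by $x$ and by $y$ is given by $b_1^*/\sqrt{s+1}$ and $b_2^*/\sqrt{s+1}$, for a second pair of annihilation operators. Thus $\mathcal C=R/\sqrt{s+1}$, with $R=b_1^*a_2-b_2^*a_1$. The commutator $[R,R^*]=\sum_j(b_j^*b_j-a_j^*a_j)$ equals $(s+1)-(s-1)=2$ on the target of $\mathcal C$. Hence $\mathcal C\mathcal C^*\ge\frac2{s+1}I=\frac4{d+1}I$. ∎

**Theorem 6.2.** *Let $P$ have odd grade $d=2s+1\ge3$, with $\|P\|\le1$. Let $E$ be a pencil with $\|E\|\le1/(8\sqrt{d+1})$. There is $\Delta P\in\mathcal P_{n,d}$ with the following properties.*

*(a) The pencil $\mathcal L_P^\circ+E$ is a strong linearization of $P+\Delta P$, with minimal indices shifted by $s$.*

*(b) $\|\Delta P\|\le8\sqrt{d+1}\,\|E\|$.*

*(c) Every unitary $g$ with $gP=P$ and $\widehat gE=E$ satisfies $g\Delta P=\Delta P$.*

*Proof.* Partition $E=[E_{ij}]$ like $\mathcal L_P^\circ$. Put $\delta=\|E\|\le\frac1{16}$ and $\widetilde M=M^\circ+E_{11}$, so that $\|\widetilde M\|\le\frac{17}{16}$. On the ball $\|(C,D)\|\le2\delta$, consider the map
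$$(C,D)\mapsto-\mathcal T^\dagger\big(E_{22}+E_{21}C+DE_{12}+D\widetilde MC\big).$$
Its values have norm at most $\delta+2\delta^2+\frac{17}8\delta^2\le2\delta$, and its Lipschitz constant is at most $5\delta<1$. Its unique fixed point in the ball satisfies
$$\begin{bmatrix}I&0\\D&I\end{bmatrix}(\mathcal L_P^\circ+E)\begin{bmatrix}I&C\\0&I\end{bmatrix}=\begin{bmatrix}\widetilde M&(K+F_2)^T\\K+F_1&0\end{bmatrix},$$
where $F_1=E_{21}+D\widetilde M$ and $F_2^T=E_{12}+\widetilde MC$. Both have norm at most $4\delta\le\frac14$.

Put $\theta=2\sqrt{d+1}\,\delta\le\frac14$. The map $N\mapsto-\mathcal C^\dagger\big(F_i(\Lambda+N)\big)$ is a contraction with constant at most $\theta$. Its fixed point $N_i$ satisfies
$$(K+F_i)(\Lambda+N_i)=0,\qquad\|N_i\|\le\frac{\theta}{1-\theta}\le\frac43\theta\le\frac13 .$$
By these bounds and Lemma 6.1, $K+F_i$ and $\Lambda+N_i$ have full rank at every unit $w$. Theorem 2.1 now gives (a), with
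$$P+\Delta P=(\Lambda+N_2)^T\widetilde M(\Lambda+N_1).$$
Expanding and using $\delta\le\theta/4$ gives
$$\|\Delta P\|\le\delta+\tfrac{17}{16}\cdot\tfrac73\cdot\tfrac43\,\theta\le4\theta,$$
which is (b).

For (c), replace $(P,E)$ by $(gP,\widehat gE)$, with $g$ unitary. Suppose that $\star$ is the identity, and write $\widehat X=\operatorname{diag}(X_1,X_2)$ and $\widehat Y=\operatorname{diag}(Y_1,Y_2)$. Transform the unknowns by
$$C\mapsto Y_1^{-1}CY_2,\quad D\mapsto X_2DX_1^{-1},\quad N_1\mapsto Y_1^{-1}N_1(Aw)Y,\quad N_2^T\mapsto XN_2(Aw)^TX_1^{-1}.$$
Transposition exchanges $C$ with $D^T$ and $N_1$ with $N_2$. Conjugation conjugates all the unknowns.

All these maps are isometries, and $\mathcal T$ and $\mathcal C$ intertwine them with isometries of their targets. The pseudoinverses therefore intertwine them too. By uniqueness of the fixed points, the construction applied to $(gP,\widehat gE)$ returns $g\Delta P$. This proves (c). ∎

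## 7. Conclusions

In odd grade, the linearization need not be adapted to the structure. The polar pencil retains all relations (1) at once, and commuting with all structure transformations characterizes it among holomorphic formulas, up to constant equivalence and transposition. After scaling, one backward error analysis covers all its unitary structures.

In even grade, for finite scalar groups with a transposing element, the odd orbits on the Riemann sphere decide whether a structure-preserving strong linearization exists. The pencil constructed in that case involves a deflation and is not a companion form. We have not settled the even-grade problem for infinite or nonscalar groups with a transposing element, or the case of fields in which some $\binom dk$ vanishes.
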